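\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\CM}{\mathbf{CM}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\FCM}{\mathbf{F}{+}(\mathbf{CM})}
\newcommand{\HS}{\mathbf{HS}}
\newcommand{\caL}{\mathcal{L}}
\newcommand{\best}{\mathsf{best}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\seq}{\Rightarrow}
\newcommand{\ext}[1]{\|#1\|}

\title{Nested Maximality in Dyadic Deontic Logic: Proofs, Countermodels and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Nested Maximality in Dyadic Deontic Logic}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Validity in \AA qvist's dyadic deontic logic $\E$ is known to be in co-NP, with polynomial countermodels supplied by a cut-free hypersequent calculus. We extend this theorem to a language with any number of preference relations, in which the selection of best worlds can be iterated and the selected sets can be intersected. Each relation may independently be arbitrary, well-founded, a well-founded partial order or a well-founded ranking. Validity remains co-NP-complete, and countermodels with quadratically many worlds are extracted from one cut-free calculus of marked hypersequents. We then settle the complexity for every choice of these four kinds of relations and every choice of operations among intersection, union and complement. Validity is either co-NP-complete with polynomial countermodels, or PSPACE- or EXPTIME-complete without them.
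\end{abstract}

\section{Introduction}

A conditional obligation says what should be the case in given circumstances. In the tradition of Hansson~\cite{Han}, Lewis~\cite{Lew} and \AA qvist~\cite{Aqv}, the obligation $\bigcirc(B/A)$ is evaluated by selecting the $A$-worlds that are maximal for a betterness relation and testing $B$ on them. The system $\E$ assumes nothing about this relation. The stronger systems $\F$, $\FCM$ and $\G$ correspond, on finite models, to acyclic relations, partial orders and rankings.

One relation and one act of selection are not always enough. Norms with exceptions call for a normality relation next to the betterness relation~\cite{TT,Par26}. A simple way to combine the two is to select the best among the most normal $A$-worlds. Choice theory studies agents who apply a whole list of criteria one after the other~\cite{MM}. With several authorities, one may ask what holds in the worlds that are best for all of them, or for at least one. The language of $\E$ does not provide for such selections.

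For that language the computational picture is well understood. Ciabattoni, Olivetti and Parent~\cite{COP} gave a cut-free hypersequent calculus for $\E$. They used it to prove that validity is in co-NP and that a non-valid formula of size $n$ has a countermodel with $O(n^2)$ worlds. Rozplokhas~\cite{Roz} proved co-NP-completeness and the polynomial model property for all four systems by semantic constructions; for $\FCM$ and $\G$ these results go back to Friedman and Halpern~\cite{FH}. Hypersequent calculi for the stronger systems are found in~\cite{COPRR,CT,CRT}. As noted in~\cite{Roz}, the calculus of~\cite{COPRR} for $\F$ yields only a co-NEXP bound and does not produce countermodels.

Selection operators have also been studied outside deontic logic. Propositional typicality logic~\cite{BMV} nests one such operator over a ranking. Cantone, Giarlotta and Watson~\cite{CGW} proved satisfiability NP-complete for Boolean set theory with one choice function obeying the weak axiom of revealed preference. Several typicality operators occur in the description logic of~\cite{Gil}. Demuynck~\cite{Dem} studies a different problem about sequential choice, in which the alternatives and the observed choices are listed explicitly.

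In this paper we extend the theorem of~\cite{COP} to nested selections over many relations, and we determine where it stops being true. Our formulas have the form $[t]B$, read ``$B$ holds in all the worlds selected by $t$''. The term $t$ is built from formulas by operators $\best_i$, by intersection with formulas, and by the operations in a set $\mathcal O\subseteq\{\cap,\cup,-\}$. Each index $i$ names a relation of one of four \emph{kinds} $\E,\F,\CM,\G$, matching the four systems. The kinds are drawn from a non-empty set $K$, and the number of relations is not bounded. Table~\ref{tab} gives the results.

\begin{table}
\centering
\begin{tabular}{l|c|c|c}
 & $\mathcal O\subseteq\{\cap\}$ & $\mathcal O=\{\cup\}$ & all other $\mathcal O$\\ \hline
$K=\{\G\}$ & co-NP, $O(n)$ & co-NP, $O(n)$ & co-NP, $O(n)$\\
$K\neq\{\G\}$, $\CM\notin K$ & co-NP, $O(n^2)$ & co-NP, $O(n^3)$ & EXPTIME\\
$\CM\in K$ & co-NP, $O(n^2)$ & PSPACE & EXPTIME
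\end{tabular}
\medskip
\caption{Validity is complete for the class shown. The second entry bounds the number of worlds in a countermodel. Where it is missing, no polynomial bound exists.}
\label{tab}
\end{table}

The co-NP and polynomial model theorems of~\cite{COP} and~\cite{Roz} are the special cases of the first column with one relation and no nesting of selections. For one relation, the complexity in the first row is essentially that of~\cite{CGW}. All the co-NP entries come from a single cut-free calculus $\HS$. In particular, $\HS$ gives proof search of optimal complexity for $\F$, with countermodel extraction. We know of no earlier calculus for $\F$ with these properties.

Two ideas are behind the co-NP bounds.
\begin{itemize}
\item As in~\cite{GGOP,COP}, maximality is expressed by an auxiliary box. The size bound of~\cite{COP} rests on the fact that a component has at most one such box on its left. This fails for nested terms. We show that in the tractable cases the \emph{set} of boxes passed to a new component still ranges over a polynomial family.
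\item A component created as a witness is marked with the request that it answers. It is shared by all components making that request, as in tableaux with global caching~\cite{GN}. Over a well-founded relation we read it as a witness of least height, so that a cycle of requests is contradictory. This is related to the use of cycles in proofs for provability logic~\cite{Sha}.
\end{itemize}
The marks take $\HS$ beyond pure hypersequents, and we prove the admissibility of cut semantically. The syntactic cut-elimination procedure of~\cite{COP} is not extended here.

\section{Systems with selection terms}

We fix a set of \emph{indices}. Each index $i$ comes with a \emph{kind} $\kappa(i)\in\{\E,\F,\CM,\G\}$, and there are infinitely many indices of each kind.

\begin{definition}
\emph{Formulas} $A$ and \emph{terms} $t$ are generated by
\[
A::=p\mid\bot\mid A\to A\mid [t]A,
\qquad
t::=A\mid\best_i\,t\mid t\cap t\mid t\cup t\mid -t .
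\]
A term is \emph{proper} if it is not a formula. A \emph{filter} is a term $t\cap A$ where $A$ is a formula. Let $\mathcal O\subseteq\{\cap,\cup,-\}$ and let $K$ be a non-empty set of kinds. The language $\caL(\mathcal O,K)$ consists of the formulas in which all terms are built from formulas by filters, operations in $\mathcal O$, and operators $\best_i$ with $\kappa(i)\in K$.
\end{definition}
The connectives $\neg,\top,\wedge,\vee$ are abbreviations. The size $|A|$ is the number of symbols of $A$. The \emph{subterms} of $A$ are all the terms occurring in it, subformulas included. There are at most $|A|$ of them.

\begin{definition}
A \emph{model} $M=(W,(\succ_i)_i,V)$ consists of a non-empty set $W$, a set $V(x)$ of variables for each $x\in W$, and a relation $\succ_i$ on $W$ for each index $i$. We read $y\succ_i x$ as ``$y$ is better than $x$ for $i$''. According to $\kappa(i)$ we require:
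\begin{itemize}
\item[$\E$:] nothing;
\item[$\F$:] $\succ_i$ is \emph{well-founded}: there is no infinite sequence with $x_{k+1}\succ_i x_k$ for all $k$;
\item[$\CM$:] $\succ_i$ is well-founded and transitive;
\item[$\G$:] there is an ordinal-valued function $r_i$ such that $y\succ_i x$ iff $r_i(y)<r_i(x)$.
\end{itemize}
Every term $t$ has an extension $\ext t\subseteq W$. Variables, $\bot$ and $\to$ are interpreted classically, $\cap,\cup,-$ are the set operations, and
\begin{align*}
\ext{\best_i\,t}&=\{x\in\ext t:\text{there is no }y\in\ext t\text{ with }y\succ_i x\},\\
\ext{[t]B}&=W\text{ if }\ext t\subseteq\ext B,\text{ and }\emptyset\text{ otherwise.}
\end{align*}
A formula $A$ is \emph{valid} if $\ext A=W$ in all models, and \emph{satisfiable} if $\neg A$ is not valid.
\end{definition}
If $\kappa(i)\neq\E$, every world has an ordinal \emph{height} $h_i(x)=\sup\{h_i(y)+1:y\succ_i x\}$. The empty relation is of every kind, and we use it for the indices that a construction does not mention.

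The language of~\cite{COP} is recovered by fixing one index $i$ and putting
\[
\Box B:=[\top]B,\qquad \bigcirc(B/A):=[\best_i\,A]B .
\]
It is contained in $\caL(\emptyset,\{\kappa(i)\})$. Its valid formulas are the theorems of $\E$, $\F$, $\FCM$ or $\G$, according to $\kappa(i)$. For $\E$ see~\cite{Par15,COP}. For the other three systems our models satisfy the usual limitedness or smoothness conditions. Conversely, by~\cite{Roz}, a non-theorem has a finite countermodel whose strict relation is acyclic, a partial order or a ranking, respectively. These facts only identify the special cases and are not used in our proofs.

We close the section with a remark on expressive power. Consider worlds $x,x',y$, where $x,x'$ satisfy just $p$ and $y$ satisfies no variable, and indices $1,2$ not of kind $\G$. In $M$ the only related pairs are $y\succ_1x$ and $y\succ_2x'$. In $M'$ both relations are empty. By induction, a formula whose terms all have the form $A$ or $\best_i\,A$ has the same extension in both models, and does not separate $x$ from $x'$. But $[\best_2\,\best_1\top]\neg p$ and $[\best_1\top\cap\best_2\top]\neg p$ hold in $M$ and fail in $M'$. So neither is definable from $\Box$ and one dyadic obligation for each relation.

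\section{A cut-free hypersequent calculus}

The calculus $\HS$ covers the whole language. Its rules are cumulative, like those of the proof search calculus of~\cite{COP}; see~\cite{Avr} for hypersequents in general.

An \emph{expression} is a term or has the form $\N_i t$, where
\[
\ext{\N_i t}=\{x\in W:\text{there is no }y\in\ext t\text{ with }y\succ_i x\}.
\]
Thus $\N_iA$ is the formula $\mathcal{B}et\,\neg A$ of~\cite{COP}. For a set $S$ of terms let $\N_iS=\{\N_is:s\in S\}$. A \emph{sequent} $\Gamma\seq\Delta$ is a pair of finite sets of expressions. A world \emph{falsifies} it if it lies in the extension of every member of $\Gamma$ and of no member of $\Delta$.

\begin{definition}
A \emph{mark} is a triple $\mu=(i,S,t)$ of an index, a finite set of terms and a term. Its kind is $\kappa(i)$, and its sequent is
\[
\sigma_\mu:=\begin{cases} t,\N_iS\seq S&\text{if }\kappa(i)=\CM,\\ t\seq S&\text{otherwise.}\end{cases}
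\]
A \emph{hypersequent} is a finite non-empty list of \emph{components}. A component $c$ is a sequent $\Gamma_c\seq\Delta_c$, possibly bearing a mark. No mark is used twice, and a component marked $\mu$ contains $\sigma_\mu$ on the respective sides.
\end{definition}

The choice of $\sigma_\mu$ is explained by the following lemma.

\begin{lemma}\label{witness}
Suppose that $x\in\ext{\N_is}$ for all $s\in S$, that $y\succ_ix$, and that $y\in\ext t$. Then $y$ falsifies $\sigma_{(i,S,t)}$.
\end{lemma}
\begin{proof}
Let $s\in S$. As $y\succ_ix$, we have $y\notin\ext s$. If $\kappa(i)=\CM$, every $z\succ_iy$ satisfies $z\succ_ix$, so also $y\in\ext{\N_is}$.\qed
\end{proof}

For a component $c$ put
\[
S_i(c):=\{s:\N_is\in\Gamma_c\}\ \text{ if }\kappa(i)\neq\G,\qquad S_i(c):=\emptyset\ \text{ if }\kappa(i)=\G .
\]
We write $c\to_id$ if $d$ bears a mark $(i,S,t)$ with $\N_it\in\Delta_c$ and $S\subseteq S_i(c)$.

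\begin{definition}
A hypersequent is an \emph{axiom} of $\HS$ if
\begin{enumerate}
\item some component has $\bot$ on the left, or the same variable on both sides; or
\item the relation $\to_i$ has a cycle (possibly a loop) for some $i$ with $\kappa(i)\neq\E$.
\end{enumerate}
The rules of $\HS$ are in Fig.~\ref{rules}. A \emph{derivation} is a tree built by applying rules backwards. A \emph{proof} is a finite derivation with axioms at all its leaves.
\end{definition}

\begin{figure}[t]
\[
\begin{array}{l@{\quad}l@{\quad}l}
\text{Rule}&\text{Condition on the conclusion }H&\text{Premises}\\ \hline
(\to L)&A\to B\in\Gamma_c&c(\seq A)\ ;\ c(B\seq)\\
(\to R)&A\to B\in\Delta_c&c(A\seq B)\\
(\cap L)&s\cap t\in\Gamma_c&c(s,t\seq)\\
(\cap R)&s\cap t\in\Delta_c&c(\seq s)\ ;\ c(\seq t)\\
(\cup L)&s\cup t\in\Gamma_c&c(s\seq)\ ;\ c(t\seq)\\
(\cup R)&s\cup t\in\Delta_c&c(\seq s,t)\\
(-L)&-t\in\Gamma_c&c(\seq t)\\
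(-R)&-t\in\Delta_c&c(t\seq)\\
(\best L)&\best_i\,t\in\Gamma_c&c(t,\N_it\seq)\\
(\best R)&\best_i\,t\in\Delta_c&c(\seq t)\ ;\ c(\seq\N_it)\\ \hline
([\,]L)&[t]B\in\Gamma_c&d(\seq t)\ ;\ d(B\seq)\\
([\,]R)&[t]B\in\Delta_c&H\mid t\seq B\\
(\N)&\N_it\in\Delta_c,\ \mu=(i,S_i(c),t)\text{ not in use}&H\mid\sigma_\mu\\
(\mathit{rk})&\kappa(i)=\G,\ \N_is\in\Gamma_c,\ \N_it\in\Delta_c&d(\seq s)\ ;\ d(\seq\N_it)
\end{array}
\]
\caption{The rules of $\HS$. Here $c,d$ are any components of $H$, possibly equal, and $c(X\seq Y)$ is $H$ with $X$ added to $\Gamma_c$ and $Y$ added to $\Delta_c$. The new component is unmarked in $([\,]R)$ and is marked $\mu$ in $(\N)$.}
\label{rules}
\end{figure}

As an illustration, let $\kappa(i)=\F$ and consider $[\best_i\,p]\bot\seq[p]\bot$. This expresses the principle that separates $\F$ from $\E$: if there are no best $p$-worlds, there are no $p$-worlds. Rule $([\,]R)$ creates a component $p\seq\bot$. After applying $([\,]L)$ and $(\best R)$ to it, the only open premise has $\N_ip$ on its right. Rule $(\N)$ then creates a component $d$ of the form $p\seq$, marked $(i,\emptyset,p)$. The same two steps put $\N_ip$ on the right of $d$. Now $d\to_id$, and we have reached an axiom.

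A model \emph{refutes} $H$ if there is a map $f$ from the components of $H$ to worlds such that
\begin{itemize}
\item $f(c)$ falsifies $\Gamma_c\seq\Delta_c$ for every $c$;
\item if $c$ bears a mark $\mu=(i,S,t)$ with $\kappa(i)\neq\E$, then $h_i(f(c))$ is the least height of a world falsifying $\sigma_\mu$.
\end{itemize}
In particular, $A$ is valid iff no model refutes the unmarked hypersequent $\seq A$.

\begin{theorem}[Soundness]\label{sound}
No model refutes a hypersequent provable in $\HS$.
\end{theorem}
\begin{proof}
Let $M$ refute $H$ by $f$. We show that $H$ is not an axiom, and that $M$ refutes some premise of every rule application with conclusion $H$.

Clearly $H$ is not an axiom of the first sort. Suppose that $\kappa(i)\ne\E$ and $c\to_id$, where $d$ is marked $\mu=(i,S,t)$. Since $\N_it\in\Delta_c$, there is $y\succ_if(c)$ in $\ext t$. By Lemma~\ref{witness}, $y$ falsifies $\sigma_\mu$. Hence
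\[
h_i(f(d))\le h_i(y)<h_i(f(c)).
\]
So $\to_i$ has no cycle.

For the first ten rules and $([\,]L)$, the evaluation clauses show that $f$ itself works for one of the premises. For $([\,]R)$, send the new component to a world of $\ext t\setminus\ext B$.

$(\N)$ As above, some world falsifies $\sigma_\mu$. Send the new component to such a world, chosen of least height if $\kappa(i)\neq\E$.

$(\mathit{rk})$ If $f(d)\notin\ext s$, then $f$ works for the first premise. Otherwise $r_i(f(c))\le r_i(f(d))$, because $f(c)\in\ext{\N_is}$. Some world of $\ext t$ is better than $f(c)$, and hence better than $f(d)$. So $f$ works for the second premise.\qed
\end{proof}

\section{Proof search and countermodels}

We first show that proof search terminates and is complete for the whole language. We then bound the size of the hypersequents that it generates.

\begin{definition}
A rule application is \emph{redundant} if one of its premises equals its conclusion, or if it applies $([\,]R)$ to $[t]B$ when some component already has $t$ on the left and $B$ on the right. A hypersequent is \emph{saturated} if it is not an axiom and all rule applications to it are redundant.

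A \emph{search} is a derivation obtained by making non-redundant applications until an axiom or a saturated hypersequent is reached. The rules $(\cap L)$, $(\cup L)$ and $(\best L)$ are given \emph{priority}: another rule is applied only when these three have no non-redundant application.
\end{definition}

\begin{lemma}\label{term}
Every search from an unmarked hypersequent is finite. In a search from $\seq A$ with $|A|=n$:
\begin{enumerate}
\item every expression is a subterm of $A$, or is $\N_it$ for a subterm $\best_i\,t$ of $A$;
\item every hypersequent has at most $n+1$ unmarked components;
\item a hypersequent with $k$ components lies at depth at most $k(4n+1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item 1 follows by inspecting the rules, and it leaves at most $2n$ expressions. Nothing is ever deleted, so on a branch $([\,]R)$ is applied at most once to each formula. This gives item 2. Each step adds a component, or adds an expression to one side of a component, which gives item 3. There are finitely many marks over these expressions, and each is used at most once. Hence the search is finite. The same argument applies to any unmarked root, using all the subterms of its expressions.\qed
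\end{proof}

\begin{theorem}\label{model}
A saturated hypersequent $H$ determines a model whose worlds are the components of $H$, in which each component $c$ falsifies $\Gamma_c\seq\Delta_c$. The model can be computed from $H$ in polynomial time.
\end{theorem}
\begin{proof}
Let $V(c)$ be the set of variables in $\Gamma_c$. Write $c\rightsquigarrow_id$ if $d$ bears a mark $(i,S_i(c),t)$ with $\N_it\in\Delta_c$. This relation is contained in $\to_i$, so it is acyclic when $\kappa(i)\neq\E$. Define $d\succ_ic$ to mean:
\begin{itemize}
\item $c\rightsquigarrow_id$, if $\kappa(i)\in\{\E,\F\}$;
\item there is a non-empty $\rightsquigarrow_i$-path from $c$ to $d$, if $\kappa(i)=\CM$;
\item $r_i(d)<r_i(c)$, if $\kappa(i)=\G$, where $r_i(c)$ is the length of a longest $\rightsquigarrow_i$-path starting at $c$.
\end{itemize}
Each relation is of the required kind. We establish two facts.

\smallskip\noindent
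(a) \emph{If $\N_it\in\Delta_c$, then $t\in\Gamma_d$ for some $d\succ_ic$.}
Since $(\N)$ is not applicable, some component $d$ is marked $(i,S_i(c),t)$. Then $t\in\Gamma_d$ and $c\rightsquigarrow_id$. The latter implies $d\succ_ic$ for every kind.

\smallskip\noindent
(b) \emph{If $\N_is\in\Gamma_c$ and $d\succ_ic$, then $s\in\Delta_d$.}
For the kinds $\E$ and $\F$, note that $c\rightsquigarrow_id$ implies $S_i(c)\subseteq\Delta_d$. For $\CM$ it also implies $S_i(c)\subseteq S_i(d)$, and we use induction along the path. For $\G$, suppose that $s\notin\Delta_d$. All applications of $(\mathit{rk})$ are redundant, so every $\N_it\in\Delta_c$ belongs to $\Delta_d$. As $S_i(c)=S_i(d)=\emptyset$, every $\rightsquigarrow_i$-successor of $c$ is a successor of $d$. Hence $r_i(c)\le r_i(d)$, contradicting $d\succ_ic$.

\smallskip
We now show, by induction on the term $u$ and for all $c$ at once, that $u\in\Gamma_c$ implies $c\in\ext u$, and that $u\in\Delta_c$ implies $c\notin\ext u$.
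\begin{itemize}
\item For variables and $\bot$, this holds by the definition of $V$ and because $H$ is not an axiom. For $\to,\cap,\cup,-$, it follows from saturation and the induction hypothesis.
\item If $\best_i\,t\in\Gamma_c$, then $t,\N_it\in\Gamma_c$. So $c\in\ext t$, and by (b) no $d\succ_ic$ is in $\ext t$. If $\best_i\,t\in\Delta_c$, then $t\in\Delta_c$ or $\N_it\in\Delta_c$. In the first case $c\notin\ext t$. In the second, (a) gives a world $d\succ_ic$ in $\ext t$.
\item If $[t]B\in\Gamma_c$, every $d$ has $t\in\Delta_d$ or $B\in\Gamma_d$. So $\ext t\subseteq\ext B$. If $[t]B\in\Delta_c$, some $d$ has $t\in\Gamma_d$ and $B\in\Delta_d$. So $\ext t\not\subseteq\ext B$.
\end{itemize}
By (a) and (b), the claim extends to the expressions $\N_it$.\qed
\end{proof}

\begin{corollary}[Completeness]\label{complete}
An unmarked hypersequent is provable in $\HS$ iff no model refutes it, and in that case every search from it is a proof. Hence weakening, contraction and cut are admissible on unmarked hypersequents.
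\end{corollary}
\begin{proof}
By Lemma~\ref{term}, a search that is not a proof has a saturated leaf. This leaf extends the root, so the model of Theorem~\ref{model} refutes the root. The converse is Theorem~\ref{sound}. Finally, a model refuting the conclusion of an unmarked weakening, contraction or cut refutes one of its premises.\qed
\end{proof}

The size bound for partial orders needs a small preprocessing step. Let $D(u)$ be the least set of terms that contains $u$, contains $s$ and $t$ whenever it contains $s\cap t$, and contains $t$ whenever it contains $\best_i\,t$. Put $S_i(u):=\{s:\best_i\,s\in D(u)\}$. A formula is \emph{reduced} if $S_i(t)=\emptyset$ for each of its subterms $\best_i\,t$ with $\kappa(i)=\CM$. All formulas of the language of~\cite{COP} are reduced.

\begin{lemma}\label{reduce}
Every $A\in\caL(\{\cap\},K)$ can be turned in polynomial time into a reduced formula of $\caL(\{\cap\},K)$ that has size at most $|A|$ and the same extension as $A$ in every model.
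\end{lemma}
\begin{proof}
If $\best_i\,s\in D(t)$, then $\ext t\subseteq\ext{\best_i\,s}$. So there are no $x,y\in\ext t$ with $y\succ_ix$, and $\ext{\best_i\,t}=\ext t$. Replace $\best_i\,t$ by $t$, and repeat as long as possible.\qed
\end{proof}

\begin{lemma}\label{count}
Let $A\in\caL(\mathcal O,K)$ and $|A|=n$. In a search from $\seq A$, the number of marked components of any hypersequent is at most
\begin{itemize}
\item[(a)] $n^2$, if $\mathcal O\subseteq\{\cap\}$ and $A$ is reduced;
\item[(b)] $n^3+n$, if $\mathcal O=\{\cup\}$ and $\CM\notin K$;
\item[(c)] $n$, if $K=\{\G\}$.
\end{itemize}
\end{lemma}
\begin{proof}
For every mark $(i,S,t)$ in the search, $\best_i\,t$ is a subterm of $A$. So there are at most $n$ pairs $(i,t)$, and it remains to count the possible sets $S$ for a fixed $i$. If $\kappa(i)=\G$, then $S=\emptyset$. This proves (c), and from now on we assume $\kappa(i)\neq\G$.

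Every component other than the root component is created with exactly one term on its left. We call this term its \emph{seed}. In cases (a) and (b) complement does not occur. So the only rules without priority that add to the left of an existing component are $(\to L)$, $(\to R)$ and $([\,]L)$, and they add only formulas there. This has two consequences.
\begin{itemize}
\item[(i)] Every proper term in $\Gamma_c$ comes from the seed of $c$ by priority rules. The root component has no proper term on its left.
\item[(ii)] When $(\N)$ is applied to $c$, the priority rules are exhausted. At that moment $S_i(c)=\{s:\best_i\,s\in\Gamma_c\}\cup S'$. Here $S'=S$ if $\kappa(i)=\CM$ and $c$ bears a mark $(i,S,t)$, and $S'=\emptyset$ otherwise.
\end{itemize}

(a) We show, by induction on the order of creation, that in every mark $(i,S,t)$ we have $S=S_i(u)$ for some subterm $u$ of $A$. Let the mark be created by applying $(\N)$ to $c$. If $c$ is the root component, then $S_i(c)=\emptyset=S_i(A)$. Otherwise let $u$ be the seed of $c$. There are no unions, so the proper terms of $\Gamma_c$ are exactly those of $D(u)$. By (ii), $S_i(c)=S_i(u)\cup S'$. If $S'=\emptyset$, we are done. If not, then $\kappa(i)=\CM$ and $c$ is marked $(i,S',u)$. Since $A$ is reduced, $S_i(u)=\emptyset$. So $S_i(c)=S'$, and the induction hypothesis applies. Hence there are at most $n$ sets $S$.

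(b) On a branch, a priority rule is applied at most once to a given term in a given component. All intersections are filters, so the application adds at most one proper term, which is an immediate subterm of the given one. By (i), the proper terms of $\Gamma_c$, if there are any, form a downward path in the syntax tree of $A$. Such a path is determined by its two ends. Since $\CM\notin K$, it determines $S_i(c)$ by (ii). Hence there are at most $n^2+1$ sets $S$.\qed
\end{proof}

We can now prove the extension of the theorem of~\cite{COP}.

\begin{theorem}\label{conp}
Validity in $\caL(\mathcal O,K)$ is co-NP-complete in each of the cases below. Moreover, a non-valid formula of size $n$ has a countermodel with
\begin{itemize}
\item[(a)] $O(n^2)$ worlds, if $\mathcal O\subseteq\{\cap\}$ and $K$ is arbitrary;
\item[(b)] $O(n^3)$ worlds, if $\mathcal O=\{\cup\}$ and $\CM\notin K$;
\item[(c)] $O(n)$ worlds, if $K=\{\G\}$ and $\mathcal O$ is arbitrary.
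\end{itemize}
The constants do not depend on the number of indices or on the depth of nesting.
\end{theorem}
\begin{proof}
Let $A$ be given. In case (a), first apply Lemma~\ref{reduce}. Fix an order on rule applications that respects priority. Follow one branch of the resulting search from $\seq A$, guessing a premise at each step, and accept if the branch ends in a saturated hypersequent. By Corollary~\ref{complete}, some run accepts iff $A$ is not valid.

By Lemmas~\ref{term} and~\ref{count}, the branch has polynomial length and its hypersequents have polynomial size. Recognizing axioms and finding a non-redundant application take polynomial time. So non-validity is in NP. Theorem~\ref{model} turns the saturated leaf into a countermodel of the stated size. Hardness is inherited from classical propositional logic.\qed
\end{proof}

We illustrate countermodel extraction on a well-known problem about exceptions.

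\medskip\noindent
\textbf{``Asparagus''}~\cite{Hor}. You ought not to eat with your fingers ($f$), but you ought to if you are served asparagus ($a$). In $\E$, the norms $\bigcirc(\neg f/\top)$ and $\bigcirc(f/a)$ entail $\bigcirc(\neg a/\top)$, so that no world with asparagus is among the best. Let indices $1,2$ of kind $\F$ stand for normality and betterness. Let the two norms refer to the best among the most normal worlds, that is, to $s=\best_2\,\best_1\top$ and $t=\best_2\,\best_1a$. A search from
\[
[s]\neg f,\ [t]f\seq[\best_2\top]\neg a
\]
reaches a saturated hypersequent with the following components (we omit $\bot$ on the right):
\[
\begin{array}{lrcl}
c_1:&[s]\neg f,\ [t]f,\ \neg f&\seq&[\best_2\top]\neg a,\ f,\ t,\ \best_1a,\ a\\
c_2:&\best_2\top,\ \top,\ \N_2\top,\ a,\ f&\seq&\neg a,\ s,\ \best_1\top,\ \N_1\top\\
c_3:&\top,\ \neg f&\seq&f,\ t,\ \best_1a,\ a
\end{array}
\]
Here $c_3$ is marked $(1,\emptyset,\top)$. In the extracted model, $a$ and $f$ hold only at $c_2$, and the only related pair is $c_3\succ_1c_2$. Both norms hold. The world with asparagus is abnormal, but no world is better than it.

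\section{The limits of the co-NP bound}

This section shows that the list in Theorem~\ref{conp} cannot be enlarged, and finds the exact complexity of all the remaining languages.

\begin{theorem}\label{rest}
Validity in $\caL(\mathcal O,K)$ is
\begin{enumerate}
\item PSPACE-complete, if $\mathcal O=\{\cup\}$ and $\CM\in K$;
\item EXPTIME-complete, if $K\neq\{\G\}$ and $\mathcal O$ contains $-$ or both $\cap$ and $\cup$.
\end{enumerate}
In neither case is the size of smallest countermodels polynomially bounded.
\end{theorem}
Both classes are closed under complement, so we work with satisfiability. The theorem follows from Lemmas~\ref{pshard}, \ref{exphard}, \ref{expupper} and~\ref{psupper}.

\subsection*{Lower bounds}

The first reduction forces a tree of assignments, in the manner of Ladner~\cite{Lad}.

\begin{lemma}\label{pshard}
Satisfiability in $\caL(\{\cup\},\{\CM\})$ is PSPACE-hard, even with one index. The size of smallest models is not polynomially bounded.
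\end{lemma}
\begin{proof}
We omit the index. Let $\Phi=Q_1p_1\dots Q_mp_m\,\chi$ be a closed quantified Boolean formula, and let $l_0,\dots,l_m$ be new variables. For $1\le k\le m$ and $\lambda\in\{p_k,\neg p_k\}$ put
\[
t_\lambda=\best(l_k\vee\neg\lambda)\cap(l_k\wedge\lambda),\qquad u_k=t_{p_k}\cup t_{\neg p_k},\qquad u_0=\best\,l_0 .
\]
Let $U_k=\{u_k\}$ if $Q_k=\exists$, and $U_k=\{t_{p_k},t_{\neg p_k}\}$ if $Q_k=\forall$. Define
\[
A_\Phi=\neg[u_0]\bot\ \wedge\ [l_m]\chi\ \wedge\ \bigwedge_{k=1}^m\ \bigwedge_{u\in U_k}[\best(l_{k-1}\cup u)]\neg l_{k-1}.
\]

Suppose that $A_\Phi$ holds in a model. Let $x\in\ext{u_{k-1}}$ and $u\in U_k$. Then $x$ satisfies $l_{k-1}$, and no better world does. By the last conjunct, $x$ is not best in $l_{k-1}\cup u$. So some $y\succ x$ lies in $\ext u$. Starting from a world $x_0\in\ext{u_0}$, we thus obtain a tree of chains $x_m\succ\dots\succ x_0$ with $x_k\in\ext{t_{\lambda_k}}$. At a universal step both literals $\lambda_k$ occur, and at an existential step one does. A world of $\ext{t_\lambda}$ satisfies $\lambda$, and so do all better worlds. By transitivity, $x_m$ satisfies $\lambda_1,\dots,\lambda_m$. It also satisfies $l_m$, and hence $\chi$. So $\Phi$ is true.

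Conversely, let $\Phi$ be true, and take the tree of partial assignments given by a winning strategy. Let $y\succ x$ iff $y$ is a proper descendant of $x$. At a node of depth $k$, the true variables are $l_k$ and those that the node assigns the value true. For $\lambda\in\{p_k,\neg p_k\}$, the set $\ext{t_\lambda}$ then consists of the nodes of depth $k$ that satisfy $\lambda$. It follows that $A_\Phi$ holds.

If all quantifiers are universal and $\chi=\top$, then $A_\Phi$ is satisfiable, has size $O(m)$, and has only models with at least $2^m$ worlds.\qed
\end{proof}

For the second reduction we use the following fact~\cite{FL,CL}: it is EXPTIME-hard to decide whether a formula of basic modal logic is true at all worlds of some Kripke model. Name each boxed subformula by a variable $q_j$ and its argument by a variable $p_j$. The problem then takes this form. Given a propositional formula $\chi$ and variables $p_j,q_j$ for $1\le j\le m$, is there a Kripke model $(X,R,V)$ such that
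\begin{equation}\label{glob}
\text{every $x$ satisfies $\chi$, and satisfies $q_j$ iff all its $R$-successors satisfy $p_j$?}
\end{equation}

\begin{lemma}\label{exphard}
Let $\kappa\in\{\E,\F,\CM\}$. Satisfiability is EXPTIME-hard in $\caL(\{-\},\{\kappa\})$ and in $\caL(\{\cap,\cup\},\{\kappa\})$, even with two indices. In neither language is the size of smallest models polynomially bounded.
\end{lemma}
\begin{proof}
Take indices $0,1$ of kind $\kappa$ and a new variable $e$. Put $e_0=e$ and $e_1=\neg e$. For $i\in\{0,1\}$ and $1\le j\le m$ define
\begin{align*}
b_{ij}&=\best_i(e_i\vee\neg p_j),\qquad\qquad g_i=\best_i\,e_i\ \cap\ \bigcap_j(\neg q_j\cup b_{ij}),\\
A^-&=\Box\chi\wedge\bigwedge_i[-\best_i\,e_i]\neg e_i\wedge\bigwedge_{i,j}\big([b_{ij}](e_i\to q_j)\wedge[-b_{ij}](e_i\to\neg q_j)\big),\\
A^+&=\Box\chi\wedge\neg[g_0]\bot\wedge\bigwedge_{i,j}\big[\best_i\big((e_i\wedge\neg q_j)\cup(g_{1-i}\cap\neg p_j)\big)\big]\neg e_i .
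\end{align*}
The formula $A^-$ lies in the first language and $A^+$ in the second. In every model,
\begin{equation}\label{box}
\text{if }x\in\ext{\best_i\,e_i}\text{, then }x\in\ext{b_{ij}}\text{ iff every }y\succ_ix\text{ satisfies }p_j .
\end{equation}

Suppose that $(X,R,V)$ satisfies (\ref{glob}). Let $W=X\times\{0,1\}$, where $(x,i)$ satisfies $e_i$ and otherwise has the valuation of $x$. The related pairs are $(y,1-i)\succ_i(x,i)$ for $xRy$. Neither relation has two consecutive steps, so both are well-founded and transitive. We have $\ext{\best_i\,e_i}=X\times\{i\}$. By (\ref{box}), $(x,i)\in\ext{b_{ij}}$ iff $x$ satisfies $q_j$. Thus $A^-$ holds, and $\ext{g_i}=X\times\{i\}$. Every world satisfying $e_i\wedge\neg q_j$ has a $\succ_i$-better world in $\ext{g_{1-i}\cap\neg p_j}$. So $A^+$ holds too.

Conversely, given a model $M$, let $xRy$ iff $y\succ_ix$, where $i$ is such that $x$ satisfies $e_i$. If $A^-$ holds in $M$, then every $e_i$-world is in $\ext{\best_i\,e_i}$, and (\ref{box}) gives (\ref{glob}) with $X=W$.

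If $A^+$ holds in $M$, restrict $R$ to the non-empty set $X=\ext{g_0}\cup\ext{g_1}$. Let $x\in\ext{g_i}$. If $x$ satisfies $q_j$, then all its successors satisfy $p_j$, by (\ref{box}). Otherwise $x$ belongs to the union in the last conjunct of $A^+$, and it is not best there because it satisfies $e_i$. So the union contains some $y\succ_ix$. As $x\in\ext{\best_i\,e_i}$, the world $y$ does not satisfy $e_i$. Hence $y\in\ext{g_{1-i}\cap\neg p_j}$, so $y$ is a successor of $x$ in $X$ falsifying $p_j$. This proves (\ref{glob}).

In both cases $|X|\le|W|$. A modal formula of size polynomial in $k$ can say that there is a successor, and that every successor increments a $k$-bit counter modulo $2^k$. It is true throughout some Kripke model, and each such model has at least $2^k$ worlds. This gives the last claim.\qed
\end{proof}

\subsection*{Upper bounds}

A \emph{constraint system} is a pair $(P,Q)$ of finite sets of pairs $(t,B)$, with $Q\neq\emptyset$, in which the constructor $[\cdot]$ does not occur. A model \emph{solves} it if $\ext t\subseteq\ext B$ for all $(t,B)\in P$ and $\ext t\not\subseteq\ext B$ for all $(t,B)\in Q$.

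\begin{lemma}\label{flat}
There is a non-deterministic polynomial-time procedure that maps $A\in\caL(\mathcal O,K)$ to constraint systems, such that $A$ is satisfiable iff some output is solvable. The terms of the outputs use only filters, operations in $\mathcal O$, and operators $\best_i$ with $\kappa(i)\neq\G$.
\end{lemma}
\begin{proof}
Guess a truth value for every subformula $[t]B$ of $A$. Let $u^\circ$ result from $u$ by replacing its maximal subformulas of this form by the guessed constants. Put $(t^\circ,B^\circ)$ in $P$ if $[t]B$ is guessed true, and in $Q$ otherwise. Put $(A^\circ,\bot)$ in $Q$. By induction on subformulas, a model solves $(P,Q)$ iff it agrees with the guess and $\ext A\neq\emptyset$.

It remains to remove the indices of kind $\G$. We describe the step for one such index $i$; it is carried out for all of them simultaneously. Let $T$ be the set of terms $t$ such that $\best_i\,t$ occurs in $(P,Q)$, and let $m=|T|$. Take new variables $z_0,\dots,z_{m-1}$. The \emph{level} of a world is the least $k$ such that it satisfies $z_k$, or $m$ if there is none. Short propositional formulas $L_{=k}$ and $L_{\ge k}$ express that the level is equal to $k$ and at least $k$.

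For each $t\in T$ guess $k_t\in\{0,\dots,m\}$. If $k_t=m$, add $(t,\bot)$ to $P$. Otherwise add $(t,L_{\ge k_t})$ to $P$ and $(t,\neg L_{=k_t})$ to $Q$. Then replace every $\best_i\,t$, in the old and the new pairs, by the filter $t\cap L_{=k_t}$, translating $t$ recursively.

Given a solution of the new system, let $r_i$ be the level. The added pairs say that $t$ is empty, or that $k_t$ is its least level. By induction, every term has the same extension as its translation, so the old system is solved.

Conversely, take a solution of the old system. Let $Z$ be the set of least ranks of the non-empty sets $\ext t$ with $t\in T$. Give $x$ the level $|\{\rho\in Z:\rho<r_i(x)\}|$. If $\ext t$ is empty, let $k_t=m$. Otherwise the best $t$-worlds have a common level $k_t<m$, and all other $t$-worlds have a greater level. Again extensions are preserved, and the new system is solved.\qed
\end{proof}

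\begin{lemma}\label{expupper}
Satisfiability in every language $\caL(\mathcal O,K)$ is in EXPTIME.
\end{lemma}
\begin{proof}
We run through the exponentially many outputs $(P,Q)$ of Lemma~\ref{flat}. Each is translated into the modal $\mu$-calculus, whose satisfiability problem is in EXPTIME~\cite{EJ}. We use a modality $\Box_i$ for each index in $(P,Q)$, ranging over the better worlds, and one further modality $\Box_*$. Take a new variable $z_u$ for every subterm $u$. Let $\theta$ be the conjunction of:
\begin{itemize}
\item $z_B\leftrightarrow B$ for formulas $B$, and the Boolean definitions of $z_{s\cap t}$, $z_{s\cup t}$ and $z_{-t}$;
\item $z_{\best_it}\leftrightarrow(z_t\wedge\Box_i\neg z_t)$, if $\kappa(i)\in\{\E,\F\}$;
\item $z_{\best_it}\leftrightarrow(z_t\wedge\nu Y.\Box_i(\neg z_t\wedge Y))$, if $\kappa(i)=\CM$;
\item $\mu Y.\Box_iY$, which expresses well-foundedness, if $\kappa(i)\in\{\F,\CM\}$;
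\item $z_t\to B$ for $(t,B)\in P$.
\end{itemize}
The translation is the formula of polynomial size
\[
\nu Y.\Big(\theta\wedge\Box_*Y\wedge\bigwedge_i\Box_iY\Big)\ \wedge\bigwedge_{(t,B)\in Q}\Diamond_*(z_t\wedge\neg B).
\]
A solution of $(P,Q)$ satisfies it when $\Box_*$ is universal and $z_u$ is true exactly on $\ext u$. Conversely, given a world satisfying it, keep the worlds reachable from that world and close the relations of kind $\CM$ transitively. This preserves well-foundedness. By induction $z_u$ is true exactly on $\ext u$, so we have a solution.\qed
\end{proof}

In the remaining case there can be exponentially many marks. The point of the next proof is that they accumulate information only along steps of one transitive relation. A step along any other relation leads back to a polynomial set of marks.

\begin{lemma}\label{psupper}
Satisfiability in $\caL(\{\cup\},K)$ is in PSPACE for every $K$.
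\end{lemma}
\begin{proof}
Since NPSPACE equals PSPACE, it suffices to decide in non-deterministic polynomial space whether an output $(P,Q)$ of Lemma~\ref{flat} is solvable. Let $n$ be its size. We consider only marks $(i,S,t)$ such that $\best_i\,s$ occurs in $(P,Q)$ for all $s\in S\cup\{t\}$.

\paragraph{Threads.}
A \emph{thread} $\pi$ consists of a formula $B^\pi$ and a set of terms $S_j^\pi$ for each index $j$. A formula $B$ has one thread, consisting of $B$ and empty sets. The threads of $s\cup t$ are those of $s$ and those of $t$. The threads of $t\cap C$ are those of $t$ with $C$ conjoined to the formula. The threads of $\best_j\,t$ are those of $t$ with $t$ added to the $j$-th set. A subterm $u$ has at most $n$ threads, and their sets contain only terms smaller than $u$. By induction, in every model,
\begin{equation}\label{thread}
x\in\ext u\quad\text{iff}\quad x\in\ext{B^\pi}\cap\bigcap_j\bigcap_{s\in S^\pi_j}\ext{\N_js}\ \text{ for some thread $\pi$ of $u$.}
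\end{equation}
A mark is \emph{basic} if it has the form $(j,S_j^\pi,s)$ for a thread $\pi$ of some subterm. There are at most $n^3$ basic marks.

\paragraph{Support.}
A \emph{request} $\delta$ is a mark $(i,S,t)$ or a pair $(t,B)\in Q$. In both cases $t$ is the \emph{term of} $\delta$. A \emph{state} $\xi$ for $\delta$ consists of a thread $\pi$ of $t$ and a valuation $v$ satisfying $B^\pi$. Put $S_j^\xi=S_j^\pi$ for all $j$, except that $S_i^\xi=S_i^\pi\cup S$ when $\delta=(i,S,t)$ has kind $\CM$.

Let $\Lambda$ be a set of marks. The state $\xi$ \emph{excludes} $u$ over $\Lambda$ if, for every thread $\rho$ of $u$ with $v\models B^\rho$, there are $j$ and $s\in S_j^\rho$ with $(j,S_j^\xi,s)\in\Lambda$. The set $\Lambda$ \emph{supports} $\delta$ if there is a state $\xi$ for $\delta$ such that:
\begin{itemize}
\item for all $(u,C)\in P$, either $v\models C$ or $\xi$ excludes $u$ over $\Lambda$;
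\item if $\delta=(i,S,t)$, then $\xi$ excludes every member of $S$ over $\Lambda$;
\item if $\delta=(t,B)\in Q$, then $v\not\models B$.
\end{itemize}
Support is monotone in $\Lambda$. From the definition of $S_j^\xi$ we also get:
\begin{itemize}
\item[$(\dagger)$] The marks consulted for $\delta$ are basic, with one exception. If $\delta=(i,S,t)$ has kind $\CM$, the consulted marks of index $i$ have the form $(i,S',s)$ with $S'\supseteq S$.
\end{itemize}
For $\kappa(i)\in\{\F,\CM\}$, let $\Lambda_{\neq i}$ consist of the marks of $\Lambda$ whose index is not $i$. Let $\Lambda^i$ be the least set $X$ of marks of index $i$ that contains every mark of index $i$ supported by $X\cup\Lambda_{\neq i}$. It is reached in finitely many stages from $\emptyset$. Call $\Lambda$ \emph{good} if it supports all members of $Q$ and all its own marks of kind $\E$, and each of its other marks $(i,S,t)$ lies in $\Lambda^i$.

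We claim that $(P,Q)$ is solvable iff there is a good set of basic marks.

\paragraph{From a solution to a good set.}
Let $\Lambda$ be the set of all marks $\mu$ such that some world of the solution falsifies $\sigma_\mu$. If $\mu\in\Lambda$ has an index $i$ not of kind $\E$, let $h(\mu)$ be the least height $h_i$ of such a world.

Let $\delta\in\Lambda\cup Q$ have term $t$. If $\delta=(t,B)$, choose $y\in\ext t\setminus\ext B$. If $\delta$ is a mark, choose $y$ falsifying $\sigma_\delta$, of height $h(\delta)$ when this is defined. Let $\xi$ consist of a thread of $t$ given by (\ref{thread}) for $y$, and of the valuation $v$ of $y$. Then $y\in\ext{\N_js}$ for all $j$ and all $s\in S^\xi_j$.

Suppose that $y\notin\ext u$, and let $\rho$ be a thread of $u$ with $v\models B^\rho$. By (\ref{thread}) there are $j$, $s\in S_j^\rho$ and $z\succ_jy$ with $z\in\ext s$. By Lemma~\ref{witness}, $z$ falsifies $\sigma_\mu$ for $\mu=(j,S_j^\xi,s)$. So $\mu\in\Lambda$. Moreover, $h(\mu)<h(\delta)$ if $\delta$ is a mark of the same index $j$ and $\kappa(j)\neq\E$.

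Thus $\xi$ excludes every $u$ with $y\notin\ext u$, using only such marks $\mu$. It follows that $\Lambda$ supports $\delta$. By induction on $h(\delta)$, it also follows that $\delta\in\Lambda^i$ when $\delta$ has an index $i$ not of kind $\E$. So $\Lambda$ is good, and by $(\dagger)$ so is the set of its basic marks.

\paragraph{From a good set to a solution.}
Let $\Lambda$ be good, and put $W=Q\cup\Lambda\cup\bigcup_i\Lambda^i$. For $\delta\in\Lambda^i$, let $\Lambda_\delta$ consist of $\Lambda_{\neq i}$ and the marks that enter $\Lambda^i$ at an earlier stage than $\delta$. For the other $\delta\in W$, let $\Lambda_\delta=\Lambda$. Choose a state $\xi_\delta$ showing that $\Lambda_\delta$ supports $\delta$, and give $\delta$ the valuation of this state.

Put $\mu\succ_j\delta$ if $\mu\in\Lambda_\delta$ has the form $(j,S_j^{\xi_\delta},s)$, and take the transitive closure if $\kappa(j)=\CM$. For $\kappa(j)\neq\E$, every step to a $\succ_j$-better world leads into $\Lambda^j$, and inside $\Lambda^j$ it lowers the stage. So the relations are of the required kinds.

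If $\mu\succ_j\delta$, then $\mu=(j,S,s)$ with $S\supseteq S_j^{\xi_\delta}$. For $\CM$ this holds because the sets can only grow along a path. Hence $\xi_\mu$ excludes every member of $S_j^{\xi_\delta}$ over $\Lambda_\mu$. We prove two statements by induction on $u$, for all $\delta\in W$.
\begin{itemize}
\item[(a)] If $\xi_\delta$ excludes $u$ over $\Lambda_\delta$, then $\delta\notin\ext u$.
\item[(b)] If $u$ is the term of $\delta$, then $\delta\in\ext u$.
\end{itemize}
For (a), take a thread $\rho$ of $u$ whose formula holds at $\delta$. There are $j$, $s\in S_j^\rho$ and a mark $\mu\succ_j\delta$ with term $s$. By (b) for $s$, we have $\mu\in\ext s$. So no thread meets the condition in (\ref{thread}). For (b), let $\pi$ be the thread of $\xi_\delta$, let $s\in S_j^\pi$, and let $\mu\succ_j\delta$. Then $\xi_\mu$ excludes $s$, so $\mu\notin\ext s$ by (a) for $s$. Thus $\pi$ meets the condition in (\ref{thread}).

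By (a) the model satisfies the constraints in $P$, and by (b) those in $Q$. This proves the claim.

\paragraph{The algorithm.}
Guess a set $\Lambda$ of basic marks and test whether it is good. Given answers to membership queries about marks, support is decided in polynomial space by trying all threads and valuations. It remains to decide membership in the sets $\Lambda^i$.

If $\kappa(i)=\F$, then by $(\dagger)$ the basic marks of $\Lambda^i$ are found by running the iteration on basic marks only.

If $\kappa(i)=\CM$, we compute $\{t:(i,S,t)\in\Lambda^i\}$ for a given $S$ by iterating from $\emptyset$ until the set is stable. A query about $(i,S,s)$ is answered from the current approximation. A query about $(i,S',s)$ with $S'\supsetneq S$ is answered by a recursive call on $S'$. A query about another index is answered from $\Lambda$. By $(\dagger)$ there are no other queries, and the marks with set $S'\supsetneq S$ do not depend on those with set $S$. So the procedure computes the least fixed point. The recursion has depth at most $n+1$, and each call uses polynomial space.\qed
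\end{proof}

Together, Theorems~\ref{conp} and~\ref{rest} cover every pair $(\mathcal O,K)$ and establish Table~\ref{tab}. They have the following consequence, which needs no complexity-theoretic assumption.

\begin{corollary}
The language $\caL(\mathcal O,K)$ has the polynomial model property iff $\mathcal O\subseteq\{\cap\}$, or $\mathcal O=\{\cup\}$ and $\CM\notin K$, or $K=\{\G\}$.
\end{corollary}

\begin{thebibliography}{99}

\bibitem{Aqv} \AA qvist, L.: Deontic logic. In: Handbook of Philosophical Logic, vol.~II. Reidel (1984)

\bibitem{Avr} Avron, A.: The method of hypersequents in the proof theory of propositional non-classical logics. In: Logic: From Foundations to Applications. Oxford University Press (1996)

\bibitem{BMV} Booth, R., Meyer, T., Varzinczak, I.: PTL: a propositional typicality logic. In: JELIA 2012. Springer (2012)

\bibitem{CGW} Cantone, D., Giarlotta, A., Watson, S.: The satisfiability problem for Boolean set theory with a choice correspondence. arXiv:1709.02097 (2017)

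\bibitem{CL} Chen, C.-C., Lin, I.-P.: The complexity of propositional modal theories and the complexity of consistency of propositional modal theories. In: LFCS 1994. Springer (1994)

\bibitem{COP} Ciabattoni, A., Olivetti, N., Parent, X.: Dyadic obligations: proofs and countermodels via hypersequents. In: PRIMA 2022. Springer; arXiv version (2024)

\bibitem{COPRR} Ciabattoni, A., Olivetti, N., Parent, X., Ramanayake, R., Rozplokhas, D.: Analytic proof theory for \AA qvist's system F. In: DEON 2023. College Publications (2023)

\bibitem{CRT} Ciabattoni, A., Rozplokhas, D., Tesi, M.: GL-based calculi for PCL and its deontic cousin. In: JELIA 2025. Springer

\bibitem{CT} Ciabattoni, A., Tesi, M.: Sequents vs hypersequents for \AA qvist systems. In: IJCAR 2024, Part II, pp.~176--195. Springer (2024)

\bibitem{Dem} Demuynck, T.: The computational complexity of boundedly rational choice behavior. Discussion Paper 10.23, Center for Economic Studies, KU Leuven (2010)

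\bibitem{EJ} Emerson, E.A., Jutla, C.S.: The complexity of tree automata and logics of programs. SIAM J. Comput. 29(1), 132--158 (1999)

\bibitem{Gil} Fern\'andez Gil, O.: On the non-monotonic description logic $\mathcal{ALC}+\mathbf T_{\min}$. arXiv:1404.6566 (2014)

\bibitem{FL} Fischer, M.J., Ladner, R.E.: Propositional dynamic logic of regular programs. J. Comput. Syst. Sci. 18(2), 194--211 (1979)

\bibitem{FH} Friedman, N., Halpern, J.Y.: On the complexity of conditional logics. In: KR 1994. Morgan Kaufmann (1994)

\bibitem{GGOP} Giordano, L., Gliozzi, V., Olivetti, N., Pozzato, G.L.: Analytic tableaux calculi for KLM logics of nonmonotonic reasoning. ACM Trans. Comput. Log. 10(3) (2009)

\bibitem{GN} Gor\'e, R., Nguyen, L.A.: ExpTime tableaux for ALC using sound global caching. J. Autom. Reason. 50 (2013)

\bibitem{Han} Hansson, B.: An analysis of some deontic logics. No\^us 3(4), 373--398 (1969)

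\bibitem{Hor} Horty, J.: Deontic modals: why abandon the classical semantics? Pacific Philosophical Quarterly 95 (2014)

\bibitem{Lad} Ladner, R.E.: The computational complexity of provability in systems of modal propositional logic. SIAM J. Comput. 6(3), 467--480 (1977)

\bibitem{Lew} Lewis, D.: Counterfactuals. Blackwell (1973)

\bibitem{MM} Manzini, P., Mariotti, M.: Sequentially rationalizable choice. American Economic Review 97(5), 1824--1839 (2007)

\bibitem{Par15} Parent, X.: Completeness of \AA qvist's systems E and F. Review of Symbolic Logic 8(1), 164--177 (2015)

\bibitem{Par26} Parent, X.: Defeasible conditional obligation in a two-tiered preference-based semantics. In: KR 2026. Extended version: arXiv:2604.26977 (2026)

\bibitem{Roz} Rozplokhas, D.: LEGO-like small model constructions for \AA qvist's logics. arXiv:2404.18205 (2024)

\bibitem{Sha} Shamkanov, D.S.: Circular proofs for the G\"odel--L\"ob provability logic. Mathematical Notes 96 (2014)

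\bibitem{TT} van der Torre, L., Tan, Y.-H.: The many faces of defeasibility in defeasible deontic logic. In: Nute, D. (ed.) Defeasible Deontic Logic. Kluwer (1997)

\end{thebibliography}

\end{document}
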